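# Nearly Bipartite Designs Are Slow: Minimax Rates for Stochastic Transitivity under One Random Assignment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $n$ items are placed at random on the vertices of a fixed graph, and that each edge yields one noisy comparison. Pananjady, Mao, Muthukumar, Wainwright and Courtade bounded the error of estimating the comparison probabilities in terms of the degree sequence. Their rate is $n^{-1/2}$ on dense graphs, and they proved it optimal on unions of cliques. We study how far this rate can be improved under strong stochastic transitivity (SST), and find an obstruction unrelated to connectivity. On the balanced complete bipartite graph, the SST risk is at least of order $n^{-1/2}$, although the noisy sorting risk is $\widetilde\Theta(1/n)$. Our lower bound applies to every graph and depends on how many vertices and edges must be deleted to make the graph bipartite or disconnected. We match it, up to logarithmic factors, on every graph of linear minimum degree. Every exponent between $1/2$ and $1$ occurs. We also find the rates on bipartite and two-sided expanders of any degree.

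## 1 Introduction

Pairwise comparisons are often collected along a prescribed graph. Two leagues may play only each other, or an experiment may test one batch of products against another. One would nevertheless like to predict the outcome of every comparison, including those that were never made. Two standard permutation-based models for this task are the SST model [2] and its noisy sorting subclass [3].

Pananjady et al. [1] showed that these models cannot be estimated consistently on many natural graphs if an adversary places the items. They therefore introduced the *average-case design*, in which the placement is uniformly random. They attained mean squared error of order $\frac1n\sum_v d_v^{-1/2}$, where $d_v$ is the degree of vertex $v$. Their estimator uses one random placement for noisy sorting and two for SST. They gave a matching lower bound for unions of cliques, and a lower bound of order $n/|E|$ in general.

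On a dense graph, these rates are $n^{-1/2}$ and $n^{-1}$. Both lower bounds come from noisy sorting, and the stronger one comes from disconnected graphs. One might therefore expect that SST is no harder than noisy sorting, and that well-connected graphs admit the fast rate. We show that both expectations are false.

**Our Contributions:** Theorem 1 gives a lower bound for every graph. One of its two terms is large when the graph is nearly disconnected. The other is specific to SST and is large when the graph is nearly bipartite. Theorem 2 determines the SST risk on bipartite expanders and on two-sided expanders, and separates it polynomially from the noisy sorting risk. Theorem 3 shows that on graphs of linear minimum degree there is no third obstruction: Theorem 1 is sharp up to logarithmic factors on each of them. All upper bounds use a single placement. They are information-theoretic, and we make no claim about computation.

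**Related Work:** On complete and Erdős–Rényi graphs, the two models have the same minimax rate up to logarithms [2]; see also [4]. Efficient estimators that beat $n^{-1/2}$ under uniform sampling are given in [5, 6] and surveyed in [7]. For parametric models on fixed graphs, the known guarantees are governed by connectivity [8, 9, 10]. The closest work to ours is [1]. We know of no earlier separation between SST and noisy sorting in its setting, and no determination of the SST risk even for the complete bipartite graph.

Several of our tools have precedents.

- The hard instances are noisy versions of Luce's semiorders [11].
- The lower bound couples two rankings that produce the same data, as in [1]. It uses a perturbation of small total variation, in the manner of Chatterjee [12].
- The cube root in our rates is the one familiar from estimating a boundary of Hölder smoothness $1/2$ [13].
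- The upper bound uses a maximal-function inequality modeled on Hajłasz's [14], and an elementary version of the decomposition of dense graphs into expanders [15].

**Notation:** We write $[n]=\{1,\dots,n\}$. The Euclidean and Frobenius norms are denoted by $\|\cdot\|$, and $\|M\|_J^2=\sum_{(u,v)\in J}M_{uv}^2$.

We write $a\lesssim b$ for $a\le Cb$, and $a\lessapprox b$ for $a\le C(\log n)^Cb$. If $a\lessapprox b\lessapprox a$, we write $a=\widetilde\Theta(b)$. Constants are universal in Theorem 1. They may depend on $\kappa$ in Theorem 2 and on $\gamma$ in Theorem 3.

For a graph $G=(V,E)$, let $E(S,S^c)$ be the set of edges leaving $S$, and let
$$h(G)=\min_{1\le|S|\le|V|/2}|E(S,S^c)|/|S|.$$
A graph of maximum degree $d\ge1$ is a *$\kappa$-expander* if $h(G)\ge d/\kappa$.

## 2 Background and Problem Formulation

### 2.1 Pairwise comparison models

Call $m:[n]^2\to[0,1]$ *sorted* if it is nondecreasing in its first argument and satisfies $m(i,j)+m(j,i)=1$. It is then nonincreasing in its second argument.

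The class $\mathbb C_{\sf SST}$ consists of the matrices obtained from a sorted matrix by applying one permutation to both rows and columns. The subclass $\mathbb C_{\sf NS}$ is obtained from
$$m(i,j)=\tfrac12+\lambda\,\mathrm{sgn}(i-j),\qquad \lambda\in[0,\tfrac12].$$

### 2.2 Partial observation model

Fix a simple graph $G=(V,E)$ on $n$ vertices. A uniformly random bijection $\sigma$ places the items on $V$. For each pair of items $i,j$ placed on an edge, we observe one independent Bernoulli variable with mean $M^*_{ij}$. The estimator sees $\sigma$ and the outcomes $Y$. We study
$$\mathcal R(G,\mathbb C)=\inf_{\widehat M}\sup_{M^*\in\mathbb C}\ \mathbb E_{\sigma,Y}\ \frac1{n^2}\|\widehat M-M^*\|^2 .$$

We use two results of [1], numbered as in the arXiv version. By Theorem 3(b) there, every connected graph satisfies
$$\mathcal R(G,\mathbb C_{\sf NS})\gtrsim n/|E|.\tag{1}$$
Deleting edges cannot reduce the risk, so the risk is $\gtrsim1/n$ on every graph. By Theorem 5 there, for every connected graph some estimator satisfies, for every placement and every SST matrix,
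$$\mathbb E\|\widehat M-M^*\|_E^2\lesssim n\log^2n.\tag{2}$$
This bound controls only the pairs that were compared.

## 3 Main results

### 3.1 Lower bounds for every graph

Say that a set of vertices $X$ and a set of edges $F$ *cover* $E_0\subseteq E$ if every edge of $E_0$ lies in $F$ or has an endpoint in $X$. Define
$$\varepsilon(E_0)=\max_{(X,F)\text{ covers }E_0}\ \min\Big\{\big(n(1+|X|)\big)^{-1/2},\ \big(n|F|\big)^{-1/3}\Big\},$$
with $0^{-1/3}=\infty$. Then $n^{-1}\lesssim\varepsilon(E_0)\le n^{-1/2}$. We apply this functional both to the edges that cross a cut and to those that do not:
$$\Phi_{\sf cut}(G)=\max_{1\le|S|\le n/2}\frac{|S|}n\,\varepsilon\big(E(S,S^c)\big),\qquad \Phi_{\sf bip}(G)=\max_{S\subseteq V}\ \varepsilon\big(E\setminus E(S,S^c)\big).$$
Thus $\Phi_{\sf bip}$ is a maximum over all ways of making $G$ bipartite by deleting vertices $X$ and edges $F$.

**Theorem 1.** *For every graph $G$,*
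$$\mathcal R(G,\mathbb C_{\sf NS})\gtrsim\Phi_{\sf cut}(G)\qquad\text{and}\qquad\mathcal R(G,\mathbb C_{\sf SST})\gtrsim\Phi_{\sf cut}(G)+\Phi_{\sf bip}(G).$$
*In particular, the SST risk of every bipartite graph is $\gtrsim n^{-1/2}$.*

To see why bipartiteness matters, give the items uniform qualities in $[0,2)$, and let a comparison be a fair coin unless the qualities differ by more than $1$. Only comparisons between the top half and the bottom half are then informative.

On a bipartite graph with sides $A$ and $B$, the top of $A$ meets the bottom of $B$, and the top of $B$ meets the bottom of $A$. No informative comparison connects these two groups. They behave like two disjoint cliques, and predicting a comparison inside $A$ requires aligning them.

### 3.2 Expanders of any degree

The *double cover* of $G$ is the bipartite graph on two copies of $V$ in which $(u,v)$ is an edge whenever $uv\in E$.

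**Theorem 2.** *Let $G$ be a $\kappa$-expander of maximum degree $d$.*

*(a) We have $\mathcal R(G,\mathbb C_{\sf NS})=\widetilde\Theta(1/d)$ and*
$$\frac1d+\Phi_{\sf bip}(G)\ \lesssim\ \mathcal R(G,\mathbb C_{\sf SST})\ \lessapprox\ \frac1d+\frac1{\sqrt n}.$$
*The two sides match if $G$ can be made bipartite by deleting at most $\sqrt n$ edges.*

*(b) If the double cover of $G$ is also a $\kappa$-expander, then $\mathcal R(G,\mathbb C_{\sf SST})=\widetilde\Theta(1/d)$.*

On these graphs the rate of [1] is $d^{-1/2}$. Theorem 2 improves it to $1/d$ when $d\le\sqrt n$. On a bipartite expander, raising the degree beyond $\sqrt n$ keeps reducing the noisy sorting risk, but changes the SST risk by at most logarithmic factors.

### 3.3 Every dense graph

**Theorem 3.** *Fix $\gamma>0$. Every graph $G$ of minimum degree at least $\gamma n$ satisfies*
$$\mathcal R(G,\mathbb C_{\sf SST})=\widetilde\Theta\big(\Phi_{\sf cut}(G)+\Phi_{\sf bip}(G)\big)\qquad\text{and}\qquad\mathcal R(G,\mathbb C_{\sf NS})=\widetilde\Theta\big(\Phi_{\sf cut}(G)\big).$$

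The graph need not be regular or connected. Up to logarithms, the cost of enlarging the model from noisy sorting to SST is exactly the additive term $\Phi_{\sf bip}(G)$.

## 4 Dependence on graph topologies

The table lists minimax rates up to logarithmic factors. The degree functional of [1] is of order $n^{-1/2}$ in every row.

| Graph | Noisy sorting | SST |
|---|---|---|
| $K_{n/3,n/3,n/3}$ | $n^{-1}$ | $n^{-1}$ |
| $K_{n/2,n/2}$ | $n^{-1}$ | $n^{-1/2}$ |
| $K_{n/2,n/2}$ plus $f$ edges in one side, with $O(1+f/n)$ at each vertex | $n^{-1}$ | $\min\{n^{-1/2},(nf)^{-1/3}\}$ |
| $K_{n/2,n/2}$ with $k\ge1$ vertices of one side joined to all vertices | $n^{-1}$ | $(nk)^{-1/2}$ |
| $K_{n/2}\cup K_{n/2}$ | $n^{-1/2}$ | $n^{-1/2}$ |

The last row is immediate. The other graphs are expanders, so Theorems 1 and 2 give $\Phi_{\sf cut}\lessapprox1/n$. The lower bounds on $\Phi_{\sf bip}$ come from deleting the added edges or the $k$ special vertices.

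For the upper bounds, suppose that $G$ contains $N$ edge-disjoint triangles, with each vertex in at most $b$ of them. Making $G$ bipartite then requires $|F|+b|X|\ge N$, so
$$\Phi_{\sf bip}\lesssim(nN)^{-1/3}+(nN/b)^{-1/2}.$$
In the first row, a Latin square gives $N\asymp n^2$ and $b\asymp n$. In the third and fourth rows, properly color the added edges with $n/2$ colors, in classes of nearly equal size. Use the color to select a third vertex on the other side. This gives $N=f$, $b\lesssim1+f/n$ in the third row, and $N\asymp kn$, $b\lesssim n$ in the fourth.

For example, adding any $\sqrt n$ edges to $K_{n/2,n/2}$ leaves the SST rate at $n^{-1/2}$. Adding a perfect matching inside one side lowers it to $n^{-2/3}$.

The number of placements also matters. Two independent placements on $K_{n/2,n/2}$ together observe a complete four-partite graph, whose parts have linear size except with exponentially small probability. The SST rate is then $\widetilde\Theta(1/n)$, the square of the rate under one placement.

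## 5 Proofs

We may assume that $n$ exceeds a large constant. From now on, matrices are indexed by vertices, and $Y_H$ denotes the outcomes on an edge set $H$.

### 5.1 Proof of Theorem 1

Give each item independent uniform variables $t\in[0,1)$ and $b\in\{0,1\}$. Indexed by vertices, these variables remain i.i.d. and are independent of $\sigma$. We bound the Bayes risk under two priors. Each comes with a red/blue coloring of the vertices and disjoint sets $S_1,S_2$.

*Cut prior.* Take $S,X,F$ attaining $\Phi_{\sf cut}$. Set $M_{uv}=\frac12+\frac14\mathrm{sgn}(t_u-t_v)$, a noisy sorting matrix. Color $S_1=S$ red and $S_2=S^c$ blue.

*Bipartite prior.* Take $S,X,F$ attaining $\Phi_{\sf bip}$, with $|S|\ge n/2$. Put $\theta_v=b_v+t_v$ and
$$M_{uv}=\tfrac12+\tfrac14\,\mathrm{sgn}(\theta_u-\theta_v)\,\mathbf 1\{|\theta_u-\theta_v|>1\}.$$
This matrix is SST. Color $v$ red if $v\in S$ and $b_v=1$, or if $v\notin S$ and $b_v=0$. Color the other vertices blue. Let $S_1,S_2$ be disjoint subsets of $S$ of size $\lfloor n/4\rfloor$. If an edge crosses the cut and its ends have different colors, then $b_u=b_v$, so $M_{uv}=\frac12$.

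With the variables $b_v$ held fixed, both priors have the following properties.

1. The entry $M_{uv}$ depends only on the order of $t_u$ and $t_v$. On an edge that is not covered by $(X,F)$ and whose ends have different colors, it is constant.
2. If $u\in S_1$ is red and $v\in S_2$ is blue, reversing this order changes $M_{uv}$ by at least $\frac14$.

Let $\varepsilon$ be the value of the cover, so that $n\varepsilon^2(1+|X|)\le1$ and $n\varepsilon^3|F|\le1$. We must show that the risk is $\gtrsim|S_1|\varepsilon/n$. Since the risk is always $\gtrsim1/n$, we may assume that $|S_1|\varepsilon$ exceeds a large constant. Set
$$K=256,\qquad w=1\big/\big\lceil K/(n\varepsilon^2)\big\rceil,\qquad\delta=\varepsilon/K.$$
Then $n\varepsilon^2/(2K)\le w\le n\varepsilon^2/K$ and $1/n\le\delta\le w/4$.

Divide $[0,1)$ into windows of length $w$, and fix one window $I$. Let $\phi$ be the identity outside $I$. Inside $I$, let it fix the endpoints, move the midpoint right by $\delta$, and be linear on each half. Form a perturbed configuration by applying $\phi$ to $t_v$ at every red vertex.

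*The perturbed law is close to the prior.* The vertices remain independent. The density of each changes only where $t_v\in I$, and there by at most $4\delta/w$. Bounding Kullback–Leibler divergence by $\chi^2$ divergence at each vertex, the total divergence is at most $16n\delta^2/w\le1/8$. By Pinsker's inequality, the total variation distance is at most $1/4$.

*The data usually do not change.* The order within each color is preserved. A given red–blue pair is reversed with probability $\int(\phi(t)-t)\,dt=w\delta/2$. By property 1, some edge of $G$ changes its entry with probability at most $w|X|+w\delta|F|\le1/8$.

*Many entries change.* Let $N$ count the reversed pairs with $u\in S_1$ red and $v\in S_2$ blue. Then $\mathbb EN\ge|S_1||S_2|w\delta/8$. Disjoint pairs are independent. Given that one pair is counted, a pair sharing a vertex with it is counted with probability at most $\delta$. Hence $\mathrm{var}\,N\le(1+n\delta)\mathbb EN$. Chebyshev's inequality gives
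$$\Pr\{N<\mathbb EN/2\}\lesssim1/(|S_1|\delta),$$
and this probability is at most $1/8$ by our assumption on $|S_1|\varepsilon$.

Fix an estimator. Let $\mathcal L_I$ be its total squared error on the pairs with $t_u,t_v\in I$, and let $\mathcal L_I'$ be the same quantity in the perturbed experiment. Generate both experiments with the same noise and the same randomness in the estimator.

With probability at least $3/4$, the two estimates coincide and $N\ge\mathbb EN/2$. Property 2 then gives $\mathcal L_I+\mathcal L_I'\ge N/32$. Therefore
$$\Pr\{\mathcal L_I\ge\mathbb EN/128\}+\Pr\{\mathcal L_I'\ge\mathbb EN/128\}\ge3/4.$$
The two probabilities differ by at most $1/4$, so $\mathbb E\mathcal L_I\gtrsim|S_1|nw\delta$. Summing over the $1/w$ windows and dividing by $n^2$ proves the theorem. ∎

### 5.2 Some useful lemmas for the upper bounds

An event is *negligible* if its probability is $n^{-\omega(1)}$. Every random quantity below is bounded by a power of $n$. We may therefore take expectations in inequalities that hold outside a negligible event.

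**Replicas.** Write $M_{uv}=m(r_u,r_v)$, where $m$ is sorted and $r:V\to[n]$ is a uniform bijection. The sample space is finite, the sets of parameters and estimators are compact, and the loss is convex. By the minimax theorem, it suffices to bound the Bayes risk for an arbitrary prior on $m$, with $m$ independent of $r$.

A *replica given* a random variable $\mathcal D$ is a fresh draw $(m',r')$ from the conditional law of $(m,r)$ given $\mathcal D$. Its matrix is denoted by $M'$. The two copies are exchangeable, so $r'$ is uniform and independent of $m'$. For every set of pairs $J$,
$$\mathbb E\|M-M'\|_J^2=2\min_{\widehat M}\mathbb E\|M-\widehat M(\mathcal D)\|_J^2.\tag{3}$$
Our task is thus to bound $\mathbb E\|M-M'\|^2$ for a replica given $Y$.

**Lemma 1.** *Let $A,B\subseteq V$. Suppose that $H\subseteq A\times B$, viewed as a graph on the disjoint union of $A$ and $B$, is a $\kappa$-expander of maximum degree $d$. Then every replica satisfies*
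$$\mathbb E\|M-M'\|_{A\times B}^2\lessapprox\frac nd\big(\mathbb E\|M-M'\|_H^2+n\big).$$

**Shifts.** Extend $m$ to $\mathbb Z^2$ by moving each argument to the nearest point of $[n]$. Put
$$o_t(i,j)=m(i+t,j-t)-m(i-t,j+t),$$
and define $o'_t$ in the same way from $m'$. Telescoping gives
$$\sum_{i,j\in[n]}o_t(i,j)^2\le\sum_{i,j\in[n]}o_t(i,j)\le4tn,\qquad\text{so}\qquad\mathbb E\,o_t(r_u,r_v)^2\le\frac{8t}n\quad(u\ne v).\tag{4}$$

**Sides.** Suppose that $V$ is partitioned into $O(1)$ sets of size $\gtrsim n$, called *sides*, which are grouped into pairs $\{P,\bar P\}$.

Let $W\subseteq V$ be a fixed set of size $\gtrsim n$. By Hoeffding's inequality for sampling without replacement, outside a negligible event,
$$\big||r(W)\cap I|-|W||I|/n\big|\le\sqrt{|I|}\,\log n\quad\text{for all intervals }I\subseteq[n].\tag{5}$$
We assume (5) for every ranking and for each of the $O(n)$ sets $W$ used below. Then $r(W)$ meets every interval of length $L=\lceil\log^3n\rceil$. Moving each $j$ to the nearest point of $r(W)$ and telescoping shows that any monotone $f,g:[n]\to[0,1]$ satisfy
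$$\sum_{j\in[n]}(f(j)-g(j))^2\lessapprox1+\sum_{j\in r(W)}(f(j)-g(j))^2.\tag{6}$$

For a side $P$, let $\tau_P(i)$ be the $a$-th smallest element of $r'(P)$, where $a=\max\{1,|r(P)\cap[i]|\}$. Define $\tau'_P$ by exchanging $r$ and $r'$. These maps are nondecreasing. Their compositions $\tau_P\tau_P'$ and $\tau_P'\tau_P$ move each point by at most $L$, and $\tau'_P\tau_P(r_u)=r_u$ for $u\in P$.

Apply (5) first to $r$ and then to $r'$. This shows that there is a deterministic integer $\Lambda\lessapprox1$ such that each of these maps, and each composition $\tau$ of two of them, satisfies
$$|\tau(i)-\tau(j)-(i-j)|\le\Lambda\sqrt{|i-j|},\qquad\tau(1)\le\Lambda.\tag{7}$$
It follows that $|\tau(i)-i|\lessapprox\sqrt n$. Also, the image and preimage of an interval of length $s\ge1$ lie in intervals of length $\lessapprox s$.

For sides $P,Q$, define
$$D_{PQ}(i,j)=m'(\tau_Pi,\tau_Qj)-m(i,j),\qquad Z=n+\sum_P\|M-M'\|_{P\times\bar P}^2.$$
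Note that $D_{PQ}(i,j)=-D_{QP}(j,i)$.

**Lemma 2.** *Outside a negligible event, the following hold for all sides $P,Q,R$.*

*(a)* $\|D_{P\bar P}\|^2\lessapprox Z$.

*(b)* $\|M-M'\|_{P\times Q}^2\lessapprox\|D_{PQ}\|^2+Z$.

*(c) The squared distance from $D_{PQ}$ to the array $m(i,\tau'_R\tau_Qj)-m(i,j)$ is* $\lessapprox\|D_{PR}\|^2+n$.

*(d) In the noisy sorting model,* $\|D_{PP}\|^2\lessapprox Z$.

Two consequences will be used. Taking $R=\bar P$ in (c) and applying (a), (4) and (7) gives
$$\|D_{PQ}\|^2\lessapprox Z+n^{3/2}.\tag{8}$$
The array in (c) does not depend on $P$. Applying (c) to $P$ and to another side $R'$ therefore gives
$$\|D_{PQ}\|^2\lessapprox\|D_{PR}\|^2+\|D_{RR'}\|^2+\|D_{R'Q}\|^2+n.\tag{9}$$
Thus accuracy propagates along walks of odd length. This is where bipartiteness enters the upper bound.

#### 5.2.1 Proof of Lemma 1

We use two standard results.

- *Cheeger's inequality* [16]. A graph $H$ of maximum degree $d$ satisfies $\sum_{uv\in H}(x_u-x_v)^2\ge\frac{h(H)^2}{2d}\min_c\sum_v(x_v-c)^2$ for every vector $x$.
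- *The matrix Chernoff bound* [17]. Consider a sum of independent positive semidefinite matrices of norm at most $1$ and dimension at most $n$. If its mean is $\succeq\mu I$, then the sum is $\succeq\frac\mu2I$ with probability at least $1-ne^{-\mu/8}$.

The claim is trivial if $d\le\log^5n$. Otherwise put $k=\lfloor d/\log^2n\rfloor$ and $k'=\lfloor d/\log^4n\rfloor$.

Realize $r$ as the ranking of i.i.d. uniform variables on $[0,1]$, and cut $[0,1]$ into $k$ equal intervals. This partitions $A$ into classes $A_i$ that are consecutive under $r$, with independent uniform memberships. In the same way, partition $B$ into $k'$ classes $B_j$ that are consecutive under $r'$.

The two partitions may depend on each other arbitrarily. We show that every induced graph $H[A_i,B_j]$ nevertheless expands, using only events that concern one partition at a time.

*Step 1: the fine partition.* All degrees $d_v$ in $H$ lie in $[d/\kappa,d]$. Fix a small constant $\nu\le1/5$. By Chernoff's bound, outside a negligible event:

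- each $b\in B$ has $(1\pm\nu)d_b/k$ neighbors in each $A_i$;
- each $a\in A$ has at most $2d/k'$ neighbors in each $B_j$;
- all classes have size $\lessapprox n/d$.

For $a\in A$, the quadratic form $Q_a(x)=\min_c\sum_{b\sim a}(x_b-c)^2$ on $\mathbb R^B$ has norm at most $1$. By Cheeger's inequality, $\sum_{a\in A}Q_a(x)\gtrsim d\|x\|^2$ for $x\perp\mathbf 1$. The matrix Chernoff bound then gives $\sum_{a\in A_i}Q_a(x)\gtrsim(d/k)\|x\|^2$ for all $i$ and all such $x$, outside a negligible event.

Take $S\subseteq A_i$ with $|S|\le|A_i|/2$, and any $T\subseteq B$. Let $e$ be the number of edges of $H[A_i,B]$ leaving $S\cup T$. Then
$$e\ge\sum_{a\in A_i}Q_a(\mathbf 1_T)\gtrsim\frac dk\min\{|T|,|B\setminus T|\}.$$
Counting the edges from $S$ to $B\setminus T$, or from $A_i\setminus S$ to $T$, also gives
$$e\ge\frac d\kappa|S|-\frac{2d}k\min\{|T|,|B\setminus T|\}.$$
Together these yield $e\ge c_0d|S|$, where $c_0>0$ depends only on $\kappa$. Let $d_S(b)$ be the number of neighbors of $b$ in $S$. Minimizing over $T$ gives
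$$\sum_{b\in B}p_b(S)\ge c_0d|S|,\qquad\text{where }p_b(S)=\min\{d_S(b),\,d_{A_i\setminus S}(b)\}.$$

*Step 2: the coarse partition.* For any $S\subseteq A$, define
$$q_b(S)=\min\big\{d_S(b),\ \big((1-\nu)d_b/k-d_S(b)\big)_+\big\}\in[0,d/k].$$
This quantity does not involve either partition.

For $S$ as in Step 1, we have $0\le p_b(S)-q_b(S)\le2\nu d_b/k$, and the difference vanishes unless $d_S(b)>(1-\nu)d_b/(2k)$. Hence $p_b(S)-q_b(S)\le5\nu\,d_S(b)$. Taking $\nu\le c_0/10$ gives
$$\sum_{b\in B}q_b(S)\ge c_0d|S|/2.\tag{10}$$

Now fix $j$ and any nonempty $S\subseteq A$ satisfying (10). By Chernoff's bound, $\sum_{b\in B_j}q_b(S)\ge c_0d|S|/(4k')$ except with probability
$$\exp(-c|S|k/k')\le\exp(-c'|S|\log^2n).$$
There are at most $n^a$ sets of size $a$. Outside a negligible event, the inequality therefore holds for all such $S$ and all $j$ simultaneously.

*Step 3: expansion of the cells.* Take $S\subseteq A_i$ and $T\subseteq B_j$. After complementing both if necessary, $|S|\le|A_i|/2$. The number of edges of $H[A_i,B_j]$ leaving $S\cup T$ is at least
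$$\sum_{b\in B_j}p_b(S)\gtrsim d|S|/k'.$$
It is also at least $|T|-2d|S|/k'$. Hence it is $\gtrsim|S|+|T|$.

The cell thus has edge expansion $\gtrsim1$ and maximum degree $\lessapprox1$. By Cheeger's inequality and the bound on class sizes, every vector $x$ on the cell satisfies
$$\sum_{a\in A_i,\,b\in B_j}(x_a-x_b)^2\lessapprox\frac nd\sum_{(a,b)\in H[A_i,B_j]}(x_a-x_b)^2.\tag{11}$$

*Step 4: conclusion.* Choose representatives $a_i\in A_i$ and $b_j\in B_j$. On $A_i\times B_j$, replace $M_{ab}-M'_{ab}$ by $M_{a_ib}-M'_{ab_j}$.

In each column of $M$, the oscillations over the classes $A_i$ sum to at most $1$. The same holds in each row of $M'$ over the classes $B_j$. The replacement therefore has total squared error $\lessapprox n^2/d$ on $A\times B$, and $\lessapprox n$ on $H$. Apply (11) with $x_b=M_{a_ib}$ and $x_a=M'_{ab_j}$, and sum over the cells. ∎

#### 5.2.2 Proof of Lemma 2

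Let $M_{(1)}\le M_{(2)}\le\cdots$ be the rows of the block $P\times\bar P$ of $M$, listed according to $r$ and viewed as vectors in $\mathbb R^{\bar P}$. Define $M'_{(a)}$ from $M'$ and $r'$. Sorting two vectors in the same direction cannot increase their distance. Applying this to each column gives
$$\sum_a\|M_{(a)}-M'_{(a)}\|^2\le\|M-M'\|^2_{P\times\bar P}.\tag{12}$$

(a) Sorting each row as well shows that the sum of $D_{P\bar P}(i,j)^2$ over $r(P)\times r(\bar P)$ is at most $Z$. Now move a general point $(i,j)$ to $(\tau'_P\tau_Pi,\tau'_{\bar P}\tau_{\bar P}j)$, which lies in this set. The value of $D_{P\bar P}$ changes by at most $o_L(i,j)$, and each image has $\lessapprox1$ preimages. Apply (4).

(b) Let $\rho'(i,i')=\sum_j(m'(i,j)-m'(i',j))^2$. This is the squared distance between two rows of $m'$, and also between the corresponding columns. For $u\in P$ and $v\in Q$, replace $(r'_u,r'_v)$ by $(\tau_Pr_u,\tau_Qr_v)$, one coordinate at a time. This gives
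$$\|M-M'\|_{P\times Q}^2\lesssim\|D_{PQ}\|^2+\sum_{u\in P}\rho'(r'_u,\tau_Pr_u)+\sum_{v\in Q}\rho'(r'_v,\tau_Qr_v).$$
Suppose that $u$ is the $a$-th element of $P$ under $r$, and restrict rows to $\bar P$. Then $M_u=M_{(a)}$, so (6) gives
$$\rho'(r'_u,\tau_Pr_u)\lessapprox1+\|M'_u-M'_{(a)}\|^2\lesssim1+\|M'_u-M_u\|^2+\|M_{(a)}-M'_{(a)}\|^2.$$
Sum over $u$ and use (12). The sum over $v$ is treated in the same way.

(c) The difference of the two arrays is $m'(\tau_Pi,\tau_Qj)-m(i,\tau'_R\tau_Qj)$. This differs from $D_{PR}(i,\tau'_R\tau_Qj)$ by at most $o'_L(\tau_Pi,\tau_Qj)$. Under each of these maps a point has $\lessapprox1$ preimages, so (4) gives the claim.

(d) Every off-diagonal entry of $M-M'$ has absolute value at least $|\lambda-\lambda'|$. Hence $n^2(\lambda-\lambda')^2\lesssim Z$. Moreover $|D_{PP}(i,j)|=|\lambda-\lambda'|$ unless $\tau_Pi=\tau_Pj$, which happens for $\lessapprox n$ pairs. ∎

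### 5.3 Proof of Theorem 2

The lower bounds follow from (1) and Theorem 1.

For (a), let $(P,\bar P)$ be a maximum cut, and let $H$ consist of its edges. For every $S$, at least half of $E(S,S^c)$ belongs to $H$, since otherwise switching the side of each vertex of $S$ would enlarge the cut. Thus $H$ is a $2\kappa$-expander with all degrees of order $d$. In particular, both sides have size $\gtrsim n$.

Take a replica given $Y$. Lemma 1, (2) and (3) give $\mathbb EZ\lessapprox n^2/d$. The SST bound follows from (8) and Lemma 2(b). The noisy sorting bound follows from parts (a), (b) and (d) of Lemma 2.

For (b), apply Lemma 1 to the double cover, with $A=B=V$, and use (2) and (3). ∎

### 5.4 Proof of Theorem 3

By Theorem 1, only the upper bounds remain.

*Construction of the sides.* Choose a partition of $V$ that minimizes the number of edges between blocks plus $\gamma/2$ times the number of vertex pairs within blocks.

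Merging two blocks does not help, so at most $\gamma n|W|/2$ edges leave a block $W$. Counting degrees gives $\gamma n|W|\le|W|^2+\gamma n|W|/2$, and hence $|W|\ge\gamma n/2$. Splitting a block does not help either, so each $S\subset W$ sends at least $\gamma|S||W\setminus S|/2$ edges to $W\setminus S$. Thus $h(G[W])\ge\gamma^2n/8$.

Split each block into two sides $P,\bar P$ by a maximum cut. As in Section 5.3, the cut edges form a graph of edge expansion $\gtrsim n$, so both sides have size $\gtrsim n$. Let $H$ be the union of these bipartite graphs.

Split $H$ into disjoint edge sets $H_1,H_2$, each of which has edge expansion $\gtrsim n$ on every block. A random split works, because a given set $S$ fails with probability at most $2e^{-cn|S|}$. Applying Lemma 1, (2) and (3) on each block, we find that
$$\mathbb EZ\lessapprox n\quad\text{for every replica given data that include }Y_{H_1}.\tag{13}$$

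*Links.* Fix an integer $1\le s\le\sqrt n$. For sides $P$ and $Q\ne\bar P$, a *link* is a set $J$ of exactly $\lceil n^2/s^3\rceil$ edges of $G$ between $P$ and $Q$, with at most $\lceil n/s\rceil$ at any vertex. The case $Q=P$ is allowed. The *link graph* has the sides as its vertices. It joins $P$ to $Q$ if $Q=\bar P$ or a link exists, and so it may have loops.

**Lemma 3.** *If $P$ and $Q$ are adjacent in the link graph, then a replica given $Y$ satisfies $\mathbb E\|D_{PQ}\|^2\lessapprox ns$.*

We first deduce the theorem from this lemma. Let $\Phi$ be the claimed rate for the model in question, and put $s=\lceil Kn\Phi\rceil$ for a large constant $K$. Since $\Phi\gtrsim1/n$, it suffices to prove a risk bound $\lessapprox s/n$. If $s>\sqrt n$, this follows from (8), (13) and Lemma 2(b). So assume $s\le\sqrt n$.

For each nonadjacent pair $P,Q$, take a maximal set $F$ of edges between them with at most $\lceil n/s\rceil$ at any vertex. Then $|F|<n^2/s^3$. The set $X$ of vertices that attain the degree limit has size at most $2n/s^2$. By maximality, $(X,F)$ covers all edges between $P$ and $Q$.

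There are $O(1)$ pairs of sides. Hence the set $E_0$ of all edges between nonadjacent sides satisfies
$$\varepsilon(E_0)\ge cs/n\ge cK\Phi,$$
where $c>0$ depends only on $\gamma$.

If the link graph were disconnected, $E_0$ would contain a cut whose two parts have size $\gtrsim n$. For large $K$ this would give $\Phi_{\sf cut}>\Phi$, a contradiction. In the SST case the link graph cannot be bipartite either, since that would give $\Phi_{\sf bip}\ge\varepsilon(E_0)>\Phi$. In the noisy sorting case, Lemma 2(d) allows us to add a loop at every side.

In both cases, any two sides, equal or not, are joined by a walk of odd length $O(1)$. Lemma 3 and repeated use of (9) give $\mathbb E\|D_{PQ}\|^2\lessapprox ns$ for all $P,Q$. Lemma 2(b) and (3) complete the proof. ∎

It remains to prove Lemma 3. A link may touch very few vertices, so the average error bound (13) does not directly control its endpoints. The next lemma supplies this control. Fix a link $J$, orient its edges as $e=(u,v)\in P\times Q$, and put $\psi=\tau'_{\bar P}\tau_Q$ and $t=16\Lambda^2s$.

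**Lemma 4.** *For any replica given data that include $Y_H$, there are random variables $\xi_e\ge0$ with $\mathbb E\sum_{e\in J}\xi_e^2\lessapprox n/s^2$ such that every $e=(u,v)\in J$ satisfies*
$$m(r_u-t,\ \psi(r_v)+t)-\xi_e\ \le\ M'_{uv}\ \le\ m(r_u+t,\ \psi(r_v)-t)+\xi_e.$$

#### 5.4.1 Proof of Lemma 3

If $Q=\bar P$, use Lemma 2(a) and (13). Otherwise fix a link $J$, which is disjoint from $H$. We show that replicas nearly agree on $J$, and then that any substantial misalignment would be visible on $J$.

*Step 1: agreement on the link.* Let $T$ be the list of counts $|r(W)\cap[i]|$, over all sides $W$ and all multiples $i\le n$ of $s^2$. The logarithm of the number of possible lists is $\lessapprox n/s^2$.

Consider a replica given $(Y_H,T)$. The counts for $r$ and $r'$ agree, so every $\tau_W$ and $\tau'_W$ moves these multiples by at most $L$. By (7), $|\psi(j)-j|\lessapprox s$ for all $j$. Lemma 4 and (4) give
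$$\mathbb E\|M-M'\|_J^2\lessapprox|J|s/n+n/s^2\lesssim n/s^2.$$
By (3), the conditional mean of $M$ given $(Y_H,T)$ obeys the same error bound on $J$.

Given $Y_H$, form this conditional mean for every possible value of $T$, and select the candidate closest to $Y_J$. Conditionally on $(m,r,Y_H)$, the candidates are fixed, and the noise on $J$ is independent, centered and bounded. The least squares basic inequality, Hoeffding's inequality and a union bound therefore apply. They bound the expected squared error by a constant times the sum of the best candidate's error and the logarithm of twice the number of candidates.

Using (3) once more, a replica given $Y$ satisfies
$$\mathbb E\|M-M'\|_J^2\lessapprox n/s^2.\tag{14}$$
We work with this replica for the rest of the proof.

*Step 2: reduction to a truncated loss.* Let $\rho(j,j')=\sum_i(m(i,j)-m(i,j'))^2$ and $\varphi=\tau'_{\bar Q}\tau_P$. By parts (a) and (c) of Lemma 2 and skew-symmetry, $D_{PQ}$ is within squared distance $\lessapprox Z$ of each of the arrays
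$$m(i,\psi j)-m(i,j)\qquad\text{and}\qquad m(\varphi i,j)-m(i,j).$$

Fix $j$, and sum over those $i$ with $|\varphi i-i|\le|\psi j-j|$. The squares of the first array sum to at most $\rho(j,\psi j)$. By telescoping, those of the second sum to at most $2|\psi j-j|$. The remaining pairs $(i,j)$ are treated symmetrically. Hence
$$\|D_{PQ}\|^2\lessapprox Z+\Sigma(\psi)+\Sigma(\varphi),\qquad\text{where }\ \Sigma(\psi)=\sum_j\min\{\rho(j,\psi j),\,|\psi j-j|\}.$$
Exchanging $P$ and $Q$ exchanges $\psi$ and $\varphi$. It therefore suffices to prove $\mathbb E\Sigma(\psi)\lessapprox ns$.

Indices with $|\psi j-j|<4t$ contribute at most $4tn\lessapprox ns$. Group the other indices by the sign of $\psi j-j$ and by the scale $\ell\in\{t,2t,4t,\dots\}$ for which $4\ell\le|\psi j-j|<8\ell$. By (7), only the $O(\log n)$ scales with $\ell\lessapprox\sqrt n$ occur. Fix one scale and the positive sign. The negative sign is handled in the same way, using the other inequality of Lemma 4.

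Put $\zeta(j)=\min\{\rho(j,j+\ell),\ell\}$, which vanishes for $j\ge n$. By monotonicity and the Cauchy–Schwarz inequality, an index $j$ of our group contributes at most $8\sum_{a=0}^7\zeta(j+a\ell)$.

Divide $[n]$ into windows of length $\lfloor\ell^2/(2\Lambda^2)\rfloor\ge8\ell$, the last possibly shorter. There are $\lessapprox n/\ell^2$ windows. Call a window *active* if $\psi j-j\ge2\ell$ throughout it. By (7), if $j$ is in our group and $0\le a\le7$, any window containing $j+a\ell$ is active. It is thus enough to prove
$$\mathbb E\sum_{I\text{ active}}\ \sum_{j\in I}\zeta(j)\lessapprox ns.\tag{15}$$

*Step 3: a test for each window.* Define, with $0/0=0$,
$$\Gamma_I(i,j)=\mathbf 1\{j\in I\}\,\frac{\zeta(j)}{\rho(j,j+\ell)}\,\big(m(i,j)-m(i,j+\ell)\big)^2,\qquad N_I=\sum_{(u,v)\in J}\Gamma_I(r_u,r_v).$$
If $r_v$ lies in an active window, then $\psi(r_v)-t\ge r_v+\ell$. Lemma 4 gives
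$$0\le m(r_u,r_v)-m(r_u,r_v+\ell)\le|M_{uv}-M'_{uv}|+\xi_e+\big[m(r_u+t,r_v+\ell)-m(r_u,r_v+\ell)\big].$$
By telescoping, the bracket has second moment at most $2t/n$. Squaring, summing over $J$ and using (14), we obtain
$$\mathbb E\sum_{I\text{ active}}N_I\lessapprox n/s^2.\tag{16}$$

The array $\Gamma_I$ depends only on $m$. Its entries lie in $[0,1]$. Its column sums are at most $\ell$ by the truncation, and its row sums are at most $\ell$ by telescoping. Condition on $m$. Since $(r_u,r_v)$ is a uniform pair of distinct ranks, the conditional mean $\mu_I$ of $N_I$ satisfies
$$\mu_I\ge s^{-3}\Big(\sum_{j\in I}\zeta(j)-|I|\Big).\tag{17}$$

To bound the variance, condition also on the ranks of the ends of one edge of $J$. There are $O(n/s)$ adjacent edges, each with conditional mean at most $\ell/(n-2)$. The conditional mean of a disjoint edge is at most $1+O(1/n)$ times its mean given $m$ alone. Therefore
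$$\mathrm{var}(N_I\mid m)\lesssim\mu_I\,\ell/s+\mu_I^2/n.$$
For $\mu_I>0$, we have $(\mu_I/2-N_I)_+\le(\mu_I-N_I)^2/(2\mu_I)$. Summing over all windows and using $\sum_I\mu_I\le|J|$ gives
$$\mathbb E\sum_I(\mu_I/2-N_I)_+\lessapprox\frac n{\ell^2}\cdot\frac\ell s+\frac{|J|}n\lesssim\frac n{s^2}.$$

This last bound does not depend on which windows are active. Adding it to (16) gives $\mathbb E\sum_{I\text{ active}}\mu_I\lessapprox n/s^2$. Now (17) yields (15). ∎

#### 5.4.2 Proof of Lemma 4

Recall the squared row distance $\rho'$ of $m'$. Given weights $\beta_1,\dots,\beta_n\ge0$, call an interval $I\subseteq[n]$ *flat* if $\rho'(i,i')\le\beta_i+\beta_{i'}$ for all $i,i'\in I$. Singletons are always flat.

*Step 1: every vertex is misplaced only within a flat interval.* We construct weights with $\mathbb E\sum_i\beta_i\lessapprox n$ such that, outside a negligible event, the following holds. For every side $W$ and every $u\in W$, the interval with endpoints $r'_u$ and $\tau_Wr_u$ is flat.

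Using fresh randomness, draw a third copy $M''$ as a replica given $Y_{H_1}$ only. The triples $(M,Y_H,M'')$ and $(M',Y_H,M'')$ have the same law. Fix $W$, list the rows of the three $W\times\bar W$ blocks in increasing order, and put
$$\eta_a=\|M_{(a)}-M''_{(a)}\|+\|M'_{(a)}-M''_{(a)}\|.$$
By (12) and (13), $\mathbb E\sum_a\eta_a^2\lessapprox n$.

For $u\in W$, let $\langle\cdot,\cdot\rangle_u$ and $\|\cdot\|_u$ be the inner product and norm over the $H_2$-neighbors of $u$. For $a\le b$, put $z=M''_{(b)}-M''_{(a)}\ge0$. Given $M$ and $M''$, the noise on $H_2$ is independent and centered. By Hoeffding's inequality, outside a negligible event,
$$|\langle Y_u-M_u,z\rangle_u|\le\|z\|_u\log n\qquad\text{for all }u,a,b.$$
By equality of laws, the same holds with $M'$ in place of $M$.

Let $u$ have position $p$ in $W$ under $r$, and position $p'$ under $r'$. If $p\le a\le b\le p'$, then $M'_u-M_u\ge M'_{(b)}-M_{(a)}$ coordinatewise. Therefore
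$$2\|z\|_u\log n\ \ge\ \langle M'_u-M_u,z\rangle_u\ \ge\ \|z\|_u^2-(\eta_a+\eta_b)\|z\|_u.$$
The case $p'\le a\le b\le p$ is symmetric. In both cases, $\|z\|_u\le\eta_a+\eta_b+2\log n$.

Apply (6) to the $H_2$-neighborhood of $u$ under the ranking of $M''$. This gives $\|z\|^2\lessapprox1+\eta_a^2+\eta_b^2$. By the triangle inequality, the same bound holds for $\|M'_{(b)}-M'_{(a)}\|^2$. Apply (6) again, now to $\bar W$ under $r'$. Writing $i_a$ for the $a$-th smallest element of $r'(W)$, we get
$$\rho'(i_a,i_b)\lessapprox1+\eta_a^2+\eta_b^2.$$

The interval in question has endpoints $i_p$ and $i_{p'}$. Any two of its points can be moved outward by at most $L$ to points $i_a,i_b$ of the same interval, and this can only increase $\rho'$. It therefore suffices to take $\beta_i$ to be a large enough polylogarithmic multiple of
$$1+\sum_W\ \sum_{a:\,|i_a-i|\le L}\eta_a^2,$$
where $i_a$ and $\eta_a$ are those of the side $W$.

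*Step 2: entries vary little on flat rectangles.* We construct $g:[n]^2\to[0,\infty)$ with $\|g\|^2\lessapprox\sum_i\beta_i$ such that
$$|m'(x)-m'(y)|\le g(x)+g(y)\quad\text{whenever }x,y\in I_1\times I_2\text{ and }I_1,I_2\text{ are flat}.\tag{18}$$

Let $\beta_i^*=\sum_{i'}\beta_{i'}/(1+|i-i'|)$. This dominates the average of $\beta$ over every interval containing $i$. Let $i^-$ and $i^+$ be the smallest and largest indices in $[n]$ with $\rho'(i,i^\pm)\le3\beta_i^*$. Define
$$g_0(i,j)=m'(i^+,j)-m'(i^-,j),\qquad g(i,j)=g_0(i,j)+2\sum_{i'}\frac{g_0(j,i')}{1+|i-i'|}.$$
Then $\sum_jg_0(i,j)^2\le12\beta_i^*$. The kernel $1/(1+|i-i'|)$ has row and column sums $O(\log n)$, so $\|g\|^2\lessapprox\sum_i\beta_i$.

For a flat interval $I$, let $I^\circ$ be the set of its points at which $\beta$ is at most twice its average over $I$. Then $|I^\circ|\ge|I|/2$, and $\rho'(i,i')\le3\beta_i^*$ for $i\in I$ and $i'\in I^\circ$.

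Take $(i,j)\in I_1\times I_2$ and $(i',j')\in I_1^\circ\times I_2^\circ$. Monotonicity and skew-symmetry give
$$|m'(i,j)-m'(i',j')|\le g_0(i,j)+g_0(j,i').$$
Averaging over $(i',j')$ shows that $m'(i,j)$ is within $g(i,j)$ of the mean of $m'$ on $I_1^\circ\times I_2^\circ$. This proves (18).

*Step 3: the link is not crowded.* Fix a union $U$ of two intervals of length $s$, and consider the edges of $J$ with both ranks in $U$. Any $q$ given vertices all have ranks in $U$ with probability at most $(2s/n)^q$. These edges therefore contain a star with $q$ edges with probability at most $n4^q/q!$. They contain a matching with $q$ edges with probability at most $8^q/q!$.

Take $q=\lceil\log^2n\rceil$ and a union bound over $U$. Outside a negligible event, each $U$ spans at most $2q^2$ edges of $J$, under both $r$ and $r'$.

For $e=(u,v)\in J$, put $x_e=(\tau_Pr_u,\tau_Qr_v)$ and $y_e=(r'_u,r'_v)$. By the preceding bound and (7), each point of $[n]^2$ is within $\ell_\infty$ distance $s$ of $\lessapprox1$ of the points $x_e$ and $y_e$.

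*Step 4: averaging near each edge.* For each $e$, choose auxiliary random points $x,y\in[n]^2$, treating the two coordinates independently.

- If $x_e$ and $y_e$ differ by at least $s$ in a coordinate, consider the interval between their values, which is flat by Step 1. Choose that coordinate of $x$ uniformly among the $s$ points of the interval nearest to $x_e$. Choose that coordinate of $y$ uniformly among the $s$ points nearest to $y_e$.
- Otherwise, fix an interval of $s$ points containing both values, and give $x$ and $y$ the same uniformly chosen value in it.

Then $x$ is uniform on an $s\times s$ square containing $x_e$, and $y$ is uniform on such a square containing $y_e$. Both lie in a common product of flat intervals.

Put $f(i,j)=m'(i,j)-m(\tau'_Pi,\tau'_{\bar P}j)$. Lemma 2(a), with the two copies exchanged, gives $\|f\|^2\lessapprox Z$. Since $M'_{uv}=m'(y_e)$, inequality (18) gives
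$$\big|M'_{uv}-m(\tau'_Px_1,\tau'_{\bar P}x_2)\big|\le o'_s(y_e)+g(y)+g(x)+|f(x)|.$$
By (7), the point $(\tau'_Px_1,\tau'_{\bar P}x_2)$ is within $t$ of $(r_u,\psi(r_v))$ in each coordinate. The inequalities of the lemma therefore hold when $\xi_e$ is the average of the right-hand side over $x$ and $y$. On the excluded negligible events, set $\xi_e=1$.

Finally, Jensen's inequality and Step 3 give
$$\mathbb E\sum_{e\in J}\xi_e^2\lessapprox\sum_{e\in J}\mathbb E\,o'_s(y_e)^2+\frac{\mathbb E\|g\|^2+\mathbb E\|f\|^2}{s^2}+1\lessapprox\frac{|J|s}n+\frac n{s^2}\lesssim\frac n{s^2},$$
where we used (4) for the pair $(m',r')$, together with (13). ∎

## 6 Discussion

Under one random placement, the rate $n^{-1/2}$ can be improved polynomially for SST on a dense graph exactly when the graph is far from both disconnected and bipartite, as measured by $\Phi_{\sf cut}$ and $\Phi_{\sf bip}$. Noisy sorting detects only the first obstruction. For the design of experiments, this means that a small number of comparisons inside one side of a dense bipartite graph can be worth more than any further comparisons across it.

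Three questions remain open. On an expander of degree between $\sqrt n$ and $n$, we expect the SST risk to be $\widetilde\Theta(1/d+\Phi_{\sf bip}(G))$, but our proof of Lemma 4 needs neighborhoods of linear size. We do not know which logarithmic factors are necessary. We also do not know which of the intermediate rates, such as $n^{-2/3}$, can be attained in polynomial time.
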